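\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Cnd}{\mathcal{C}_{n,d}}

\title{Learning shallow quantum circuits from statistics at the optimal tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate expectation values must be for a shallow quantum circuit to be learned from them. Wadhwa and Doosti learn constant-depth $n$-qubit circuits to diamond-norm error $\epsilon$ from $\cO(n^3\log n/\epsilon^2)$ statistical queries of tolerance $\Theta(\epsilon/n)$. We give a polynomial-time algorithm that needs $\cO(n)$ queries at that tolerance, and $\cO(n\log n)$ queries at the much larger tolerance $\Theta(\epsilon/\sqrt n)$. We prove that both counts are optimal. The largest tolerance that permits polynomially many queries is $\Theta(\epsilon\sqrt{\log n/n})$. From there up to a constant multiple of $\epsilon$, the query complexity at tolerance $\tau$ is $\exp(\Theta(n\tau^2/\epsilon^2))$, and the lower bound also holds on average over brickwork circuits of any depth. Finally, we show that the gain of $\sqrt n$ in tolerance requires entangled input states.
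\end{abstract}

\section{Introduction}
Shallow circuits are among the few expressive classes of quantum processes that can be learned efficiently in diamond distance. Huang \textit{et al.}~\cite{HLB} showed that it is enough to estimate the $3n$ single-qubit Pauli operators after Heisenberg evolution, and then to sew the estimates into a circuit. No knowledge of the architecture is needed.

Experimental expectation values carry systematic errors, which repetition does not remove. Statistical queries~\cite{Kearns,AGY} model this by letting an adversary shift each expectation value by up to a tolerance $\tau$. A learner then has two figures of merit: how many queries it asks, and how large a tolerance it survives. The second determines how noisy the device may be.

Wadhwa and Doosti~\cite[Theorem 3]{WD} brought the algorithm of~\cite{HLB} to the model of statistical queries to quantum processes (QPSQs). For error $\epsilon$ and failure probability $\delta$, their learner asks $\cO(n^3\log(n/\delta)/\epsilon^2)$ queries of tolerance $\Theta(\epsilon/n)$, and they asked whether it is optimal. The tolerance may seem forced, because $n$ local errors add up in diamond norm. We show that \emph{both the query complexity and the tolerance can be improved by polynomial factors}, and we prove matching lower bounds.

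\subsection{Our contributions}
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Tolerance $\tau$ & Queries in~\cite{WD} & Query complexity (this work)\\
\hline
$\Theta(\epsilon/n)$ & $\cO(n^3\log n/\epsilon^2)$ & $\Theta(n)$\\
$\epsilon/n^{1/2+\gamma}$, fixed $0<\gamma<1/2$ & --- & $\Theta(n)$\\
$\Theta(\epsilon/\sqrt n)$ & --- & $\Theta(n\log n)$\\
$\epsilon\sqrt{\log n/n}\le\tau\le c\epsilon$ & --- & $\exp(\Theta(n\tau^2/\epsilon^2))$\\
\hline
\end{tabular}
\caption{Learning constant-depth circuits of unknown architecture. Here $c>0$ is a constant.}
\label{tab}
\end{table}

\paragraph{Estimating sums at no loss of accuracy:} Querying a sum of $n$ local observables directly gives error $n\tau$, since the sum must first be normalized. We show that once the evolved Pauli operators are roughly known, any signed sum of their expectation values in a product state can be estimated to within $\cO(\tau)$. This is our main technical tool (Section~\ref{sec:sums}).

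\paragraph{An optimal QPSQ learner:} Applying this tool to larger and larger sets of qubits gives the upper bounds in Table~\ref{tab}. The class of circuits and the form of the hypothesis are those of~\cite{WD}. The diamond-norm noise that can be withstood in polynomial time rises from order $\epsilon/n$ to order $\epsilon\sqrt{\log n/n}$ (Section~\ref{sec:learner}).

\paragraph{Lower bounds and the role of entanglement:} The lower bounds in Table~\ref{tab} hold already at depth one, against adaptive randomized learners of unlimited computational power. We also show that with separable inputs, polynomially many queries require $\tau=\cO(\epsilon\sqrt{\log n}/n)$. The tolerance of~\cite{WD} is therefore nearly optimal for the product inputs used there (Section~\ref{sec:lower}).

\subsection{Related work}
\paragraph{Statistical queries to processes:} The QPSQ oracle is due to~\cite{WD0}, and a similar model appears in~\cite{NPVY}. Angrisani~\cite{Ang} studies a different oracle, which queries the Choi state. To our knowledge, \cite{WD} gives the best previous QPSQ guarantee for our problem. That paper also gives an average-case lower bound $\Omega(\tau^2(5/4)^d/n)$ for depths $d$ from logarithmic to linear, and leaves lower bounds at constant depth open. Our average-case bound is complementary: it holds at every depth, but says nothing at very small tolerance. Its proof uses the standard device of answering according to a fixed reference~\cite{Feldman,WD0}.

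\paragraph{Learning shallow circuits:} We take circuit sewing from~\cite{HLB}. More recent work includes a coherent protocol with Heisenberg scaling at high precision~\cite{HLSZY} and proper learning for known gate layouts~\cite{KW}. These works count uses of the unitary and do not give QPSQ bounds.

\paragraph{Quantum metrology:} Cat states are a standard way of collecting many small phases into one~\cite{GLM}, and in particular of measuring a linear combination of local fields~\cite{EFGRG}. We also borrow the ideas of removing phase ambiguities scale by scale~\cite{KLY}, differentiating by trigonometric interpolation~\cite{WIWL}, and refining an estimate of a unitary by undoing the previous estimate~\cite{HKOT}. Our contribution here is to make such a measurement work for overlapping operators whose supports are unknown.

\paragraph{Reconstruction from noisy sums:} Recovering a vector from adversarially perturbed sums goes back to Dinur and Nissim~\cite{DN}. Lemma~\ref{lem:recon} below is known in substance. Its first part is the Hadamard reconstruction of~\cite{DY}, and its second part is a form of the random polytope estimates of~\cite{LPRT}, proved with a blocking argument as in~\cite{MS}.

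\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sums} develops the estimator for sums, and Section~\ref{sec:learner} builds the learner from it. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:outlook} lists what remains open. Two auxiliary lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}
We write $\|\cdot\|$ for the operator norm and $\cU=U(\cdot)U^\dagger$. Logarithms are natural, and $n\ge2$. A \emph{$k$-body} operator is a Hermitian operator acting on at most $k$ qubits, and a \emph{reflection} is a Hermitian unitary. A \emph{product state} is a tensor product of pure single-qubit states. We treat classical arithmetic as exact and ignore the usual rounding errors.

Let $\sgn$ be the sign function, with $\sgn0=1$. If $A$ is Hermitian and $O$ is a reflection, every eigenvalue of $A$ is within $\|A-O\|$ of $\pm1$. Hence
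\begin{equation}\label{eq:sgn}
\|\sgn A-O\|\le2\|A-O\|.
\end{equation}

\subsection{Distances and queries}
Unitaries $V,W$ satisfy $\|\mathcal V-\mathcal W\|_\diamond\le2\|V-W\|$. If $V^\dagger W$ has eigenvalues $e^{i\beta}$ and $e^{i\beta'}$, then an equal superposition of two corresponding eigenvectors shows that
\begin{equation}\label{eq:far}
\|\mathcal V-\mathcal W\|_\diamond\ge2\left|\sin\frac{\beta-\beta'}2\right|.
\end{equation}

\begin{definition}[QPSQ learning, cf.~\cite{WD0}]
A query of tolerance $\tau$ to $\mathsf{QPStat}_{\cU}$ consists of an $n$-qubit state $\rho$ and an observable $O$ with $\|O\|\le1$. A valid answer is any real number within $\tau$ of $\Tr(O\,\cU(\rho))$. An algorithm \emph{learns $U$ to error $\epsilon$} if it outputs a channel $\hat{\mathcal E}$ with $\|\hat{\mathcal E}-\cU\|_\diamond\le\epsilon$. Its success probability must hold for every valid way of answering, including adaptive and randomized ones.
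\end{definition}

Our bounds are expressed through the rescaled tolerance
\[
\kappa=\tau\sqrt n/\epsilon .
\]

\subsection{Shallow circuits}
Let $\Cnd$ be the set of $n$-qubit unitaries whose channel is implemented by a depth-$d$ circuit of two-qubit gates. The gates and their positions are arbitrary, and the circuit may use any number of ancillas initialized to $|0\rangle$. In Sections~\ref{sec:sums} and~\ref{sec:learner} the depth is fixed, $k=2^d$, and constants depend only on $d$. For even $n$, $\mathsf{RQC}(n,d)$ denotes the depth-$d$ brickwork ensemble with independent Haar-random gates, whose first layer covers all qubits.

\begin{definition}[Sparse families]
A family of operators is \emph{$k$-sparse} if each member acts on at most $k$ qubits and each qubit is acted on by at most $k$ members.
\end{definition}

For $U\in\Cnd$ and $P\in\{X,Y,Z\}$, put $O_{j,P}=U^\dagger P_jU$. For fixed $P$ these are commuting reflections. They form a $k$-sparse family, because $O_{j,P}$ is supported in the backward light cone of $j$, and all backward and forward light cones have size at most $k$. Estimates of these operators can be given the same sparsity at little cost.

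\begin{lemma}[Pruning]\label{lem:prune}
Let $(O_j)_{j\in B}$ be an unknown $k$-sparse family of reflections. From $k$-body operators $(A_j)_{j\in B}$ one can compute in polynomial time a $k$-sparse family of reflections $(\hat O_j)_{j\in B}$ such that, for $p=1,2$,
\[
\sum_j\|\hat O_j-O_j\|^p\le(4k+2)^p\sum_j\|A_j-O_j\|^p .
\]
\end{lemma}
The proof is in Appendix~\ref{app:prune}.

\section{Estimating sums of evolved Pauli operators}
\label{sec:sums}
Fix $U\in\Cnd$ and $P\in\{X,Y,Z\}$, abbreviate $O_j=O_{j,P}$, and set
\[
R=1+\frac{\log n}{\log(1/\tau)}.
\]
The point of the next theorem is that its error does not depend on the number of terms.

\begin{theorem}[Estimating sums from rough estimates]\label{thm:sums}
There are constants $\tau_0>0$ and $C_0\ge1$ such that the following holds for $\tau\le\tau_0$. Suppose we are given $B\subseteq[n]$ and $k$-body operators $(A_j)_{j\in B}$ with
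\begin{equation}\label{eq:rough}
\sum_{j\in B}\|A_j-O_j\|^2\le\tau .
\end{equation}
Then, for any product state $|\psi\rangle$ and $s\in\{\pm1\}^B$, a deterministic polynomial-time algorithm estimates
\[
\sum_{j\in B}s_j\langle\psi|O_j|\psi\rangle
\]
to within $C_0\tau$ from $\cO(R)$ queries of tolerance $\tau$. Each input state is prepared by $\cO(n)$ gates, and each observable is a function of single-qubit Pauli measurement outcomes.
\end{theorem}

The proof uses two lemmas. The first says that many weak local unitaries act on a product state essentially by a phase. The phase may be large, but the error is controlled by the sum of the \emph{squared} strengths. Write $\langle V\rangle=\langle\psi|V|\psi\rangle$.

\begin{lemma}[Local phases add]\label{lem:phases}
Let $|\psi\rangle$ be a product state. Let $W_1,\dots,W_m$ be unitaries with $\|W_j-I\|\le e_j$, each of whose supports meets at most $\Delta$ of the others. Then
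\[
\Big|\langle W_1\cdots W_m\rangle-\exp\Big(i\sum_j\operatorname{Im}\langle W_j\rangle\Big)\Big|\le(2\Delta+1)\sum_je_j^2 .
\]
\end{lemma}
\begin{proof}
Put $E=\sum_je_j^2$. Colour the $W_j$ with $\Delta+1$ colours so that operators of one colour have disjoint supports, and let $V_a$ be the product of those of colour $a$. Sort $W_1\cdots W_m$ by colour using adjacent exchanges, exchanging each pair at most once. An overlapping pair costs $\|[W_j,W_{j'}]\|\le2e_je_{j'}\le e_j^2+e_{j'}^2$, and other pairs cost nothing. Thus
\begin{equation}\label{eq:p1}
\|W_1\cdots W_m-V_1\cdots V_{\Delta+1}\|\le\Delta E .
\end{equation}

Let $\Pi=I-|\psi\rangle\langle\psi|$. For a unitary $V$, define $\sigma(V)=\|\Pi V|\psi\rangle\|=(1-|\langle V\rangle|^2)^{1/2}=\sigma(V^\dagger)$. Inserting $I=|\psi\rangle\langle\psi|+\Pi$ between two unitaries gives
\[
\sigma(VV')\le\sigma(V)+\sigma(V'),\qquad|\langle VV'\rangle-\langle V\rangle\langle V'\rangle|\le\sigma(V)\sigma(V').
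\]
Since $|\psi\rangle$ is a product state, $\langle V_a\rangle$ is the product of the $\langle W_j\rangle$ of colour $a$. Therefore $\sum_a\sigma(V_a)^2\le\sum_j\sigma(W_j)^2\le E$. Splitting off one $V_a$ at a time, we get
\begin{equation}\label{eq:p2}
\Big|\langle V_1\cdots V_{\Delta+1}\rangle-\prod_j\langle W_j\rangle\Big|\le\sum_{a<b}\sigma(V_a)\sigma(V_b)\le\Delta E .
\end{equation}

Finally, write $\langle W_j\rangle=1-x_j+iy_j$ with $x_j,y_j$ real. Then $x_j=\frac12\|(W_j-I)|\psi\rangle\|^2\le e_j^2/2$ and $|y_j|\le e_j$, so $|\langle W_j\rangle-e^{iy_j}|\le e_j^2$. All these numbers lie in the unit disc, so $|\prod_j\langle W_j\rangle-\prod_je^{iy_j}|\le E$. Add this to \eqref{eq:p1} and \eqref{eq:p2}.
\end{proof}

The second lemma recovers the derivative of a phase that is observed only modulo $2\pi$.

\begin{lemma}[Phase unwrapping]\label{lem:unwrap}
Fix $K\ge1$, and let $\eta>0$ be sufficiently small in terms of $K$. Let $\varphi$ be a real trigonometric polynomial of degree at most $K$ with $|\varphi(\theta)|\le2n|\theta|$. Suppose that $e^{i\varphi(\theta)}$ can be evaluated to within $\eta$ at any chosen $\theta$. Then $\cO_K(1+\log n/\log(1/\eta))$ evaluations determine $\varphi'(0)$ to within $\cO_K(\eta)$.
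\end{lemma}
\begin{proof}
Let $f(x)=\varphi(2\arctan x)$. Then $p(x)=(1+x^2)^Kf(x)$ is a polynomial of degree at most $2K$, and $p'(0)=2\varphi'(0)$. Call a scale $h\in(0,1]$ \emph{solved} if we know $f$ to within $2\eta$ at the nodes $ah/K$, $a=-K,\dots,K$.

An evaluation gives $f(x)$ modulo $2\pi$ to within $2\eta$. If $f(x)$ is already known to within $1$, the nearest representative gives $f(x)$ itself to within $2\eta$. Since $|f(x)|\le4n|x|$, this solves the scale $1/(4n)$ with $2K+1$ evaluations.

Suppose $h$ is solved and $\Lambda\ge1$. The values of $p$ at its nodes are known to within $2^{K+1}\eta$. Lagrange interpolation then gives $p$, and hence $f$, on $[-\Lambda h,\Lambda h]$ to within $C_K\Lambda^{2K}\eta$, where $C_K$ depends only on $K$. For $\Lambda=(C_K\eta)^{-1/(2K)}$ this error is $1$, so $2K+1$ more evaluations solve the scale $\min\{1,\Lambda h\}$. We reach scale $1$ after $\lceil\log(4n)/\log\Lambda\rceil$ steps. Interpolating at that scale gives $p'(0)$ to within $\cO_K(\eta)$.
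\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
Lemma~\ref{lem:prune} gives a $k$-sparse family of reflections $\hat O_j$ whose errors $e_j=\|\hat O_j-O_j\|$ satisfy $\sum_{j\in B}e_j^2=\cO(\tau)$. Greedy colouring splits $B$ into at most $k^2$ classes, within each of which the $\hat O_j$ have disjoint supports. It suffices to estimate the sum over one class, whose members we relabel $1,\dots,m$. The true operators $O_j$ in a class may still overlap. Define
\[
G_j=e^{i\theta s_jO_j},\qquad\hat G_j=e^{i\theta s_j\hat O_j},\qquad F(\theta)=\langle G_1\cdots G_m\,\hat G_1^\dagger\cdots\hat G_m^\dagger\rangle .
\]

\emph{Step 1: evaluating $F$.} Let $H=\sum_js_jP_j$ and $|\phi\rangle=\hat G_1^\dagger\cdots\hat G_m^\dagger|\psi\rangle$. For $a=0,1,2,3$, let $|v_a\rangle=|\phi\rangle+i^a|\psi\rangle$. Since $G_1\cdots G_m=U^\dagger e^{i\theta H}U$, polarization gives
\[
F(\theta)=\Tr\big(e^{i\theta H}\,\cU(|\phi\rangle\langle\psi|)\big)=\frac14\sum_{a=0}^3i^a\Tr\big(e^{i\theta H}\,\cU(|v_a\rangle\langle v_a|)\big).
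\]
Query each nonzero $|v_a\rangle$, normalized, with the observables $\cos\theta H$ and $\sin\theta H$. As $\sum_a\|v_a\|^2=8$, at most eight queries give $F(\theta)$ to within $2\sqrt2\,\tau$.

Both observables are measured by measuring each qubit in the eigenbasis of $P$. The states $|\psi\rangle$ and $|\phi\rangle$ factorize over a common partition into sets of at most $k$ qubits. So the norms $\|v_a\|$ are easy to compute. Moreover, in a suitable order of the qubits, $|v_a\rangle$ is a matrix product state of constant bond dimension, which $\cO(n)$ gates prepare~\cite{SSVCW}.

\emph{Step 2: $F$ is nearly a phase.} Let $G_{>j}=G_{j+1}\cdots G_m$ and
\[
W_j=G_{>j}\,G_j\hat G_j^\dagger\,G_{>j}^\dagger .
\]
The $G_j$ commute with one another, so the product of the $W_j$ telescopes and $F(\theta)=\langle W_1\cdots W_m\rangle$. We have $G_j=\cos\theta\,I+is_j\sin\theta\,O_j$, and likewise for $\hat G_j$. Hence
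\begin{equation}\label{eq:W}
\|W_j-I\|=|\sin\theta|\,e_j,\qquad\frac{dW_j}{d\theta}\Big|_{\theta=0}=is_j(O_j-\hat O_j).
\end{equation}

Let $L_j=\supp O_j\cup\supp\hat O_j$, and join distinct $j,j'$ when $L_j\cap L_{j'}\ne\emptyset$. This graph has degree at most $4k^2$. In the definition of $W_j$, a factor $G_{j'}$ with $j'>j$ cancels unless $j'$ is a neighbour of $j$. This has two consequences. First, $W_j$ is a trigonometric polynomial in $\theta$ of degree at most $K=8k^2+2$. Second, $W_j$ and $W_{j'}$ overlap only if $j$ and $j'$ are within distance $3$, so each $W_j$ overlaps $\cO(1)$ others. Lemma~\ref{lem:phases} now gives, for every $\theta$,
\[
|F(\theta)-e^{i\varphi(\theta)}|=\cO(\tau),\qquad\text{where }\varphi(\theta)=\sum_j\operatorname{Im}\langle W_j\rangle .
\]

\emph{Step 3: differentiating.} The function $\varphi$ is a real trigonometric polynomial of degree at most $K$. By \eqref{eq:W} and $e_j\le2$,
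\[
|\varphi(\theta)|\le2n|\theta|,\qquad\varphi'(0)=\sum_js_j\langle O_j\rangle-\sum_js_j\langle\hat O_j\rangle .
\]
Steps 1 and 2 let us apply Lemma~\ref{lem:unwrap} with $\eta$ a constant multiple of $\tau$. We obtain $\varphi'(0)$ to within $\cO(\tau)$ from $\cO(R)$ queries, and add the known number $\sum_js_j\langle\hat O_j\rangle$.
\end{proof}

\section{QPSQ learner at the optimal tolerance}
\label{sec:learner}
The following is our main result.

\begin{theorem}[Learning shallow circuits at every tolerance]\label{thm:main}
For every $d$ there are constants $c,C>0$ such that, for $0<\epsilon\le1$ and $0<\tau\le c\epsilon$, a QPSQ algorithm learns any $U\in\Cnd$ to error $\epsilon$ from
\begin{equation}\label{eq:main}
\cO\left(n\,e^{C\kappa^2}\left(1+\frac{\log n}{\log(2+1/\kappa)}\right)\right),\qquad\kappa=\frac{\tau\sqrt n}{\epsilon},
\end{equation}
queries of tolerance $\tau$. It fails with probability at most $2^{-n}$, and never fails if $\kappa\le c$. Its expected running time is $\mathrm{poly}(n,e^{\kappa^2},\log(1/\tau))$. The hypothesis is implemented by a constant-depth circuit on $2n$ qubits, and the queries have the form described in Theorem~\ref{thm:sums}.
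\end{theorem}

Noise tolerance follows as in~\cite[Theorem 1]{WD}. If $\|\mathcal N-\cU\|_\diamond\le\tau/2$, an answer of tolerance $\tau/2$ about the channel $\mathcal N$ is a valid answer of tolerance $\tau$ about $\cU$. Thus arbitrary noise of diamond norm $\cO(\epsilon\sqrt{\log n/n})$ can be withstood in polynomial time, for large $n$.

Three lemmas lead from signed sums to a circuit. The first recovers the individual terms of the sums.

\begin{lemma}[Reconstruction from noisy sums, cf.~\cite{DY,LPRT}]\label{lem:recon}
Let $x\in\mathbb R^m$ be unknown, and suppose that $s\cdot x$ can be obtained to within $\eta$ for any $s\in\{\pm1\}^m$.
\begin{enumerate}
\item[(a)] A fixed list of at most $2m$ sign vectors yields $\hat x$ with $\|\hat x-x\|_2\le\eta$.
\item[(b)] Let $t\in[m]$. With probability at least $1-2^{-m}$, a random list of $2^{\cO(t)}m$ sign vectors yields, for every $x$ and all valid answers, an $\hat x$ with $\|\hat x-x\|_1\le6\eta\sqrt{m/t}$.
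\end{enumerate}
In both cases $\hat x$ is computed in time polynomial in the size of the data.
\end{lemma}
\begin{proof}
(a) Let $S$ consist of $m$ columns of a Hadamard matrix of order $m'\in[m,2m)$, so that $S^TS=m'I$. Query the rows of $S$ to get $y$, and set $\hat x=S^Ty/m'$. Then $\|\hat x-x\|_2\le\|y-Sx\|_2/\sqrt{m'}\le\eta$.

(b) Split $[m]$ into $t$ groups of size at most $2m/t$. For $v\in\mathbb R^m$, let $v_1,\dots,v_t$ be its restrictions to the groups, and let $\nu(v)=\sum_a\|v_a\|_2$. For uniform $s$ we have $\mathbf E(s\cdot v_a)^4\le3\|v_a\|_2^4$. The Paley--Zygmund inequality and symmetry give $\Pr[s\cdot v_a\ge\|v_a\|_2/2]\ge3/32$. By independence, the halfspace $\{s:s\cdot v\ge\nu(v)/2\}$ has probability at least $p=(3/32)^t$.

By the $\varepsilon$-net theorem~\cite{HW,BEHW}, for a class of VC dimension $D$, a list of $\cO(p^{-1}(D\log(1/p)+\log(1/\delta)))$ independent samples meets every member of probability at least $p$, except with probability $\delta$. Apply this to halfspaces, with $D=m+1$ and $\delta=2^{-m}$. Use linear programming to find an $\hat x$ that matches all answers to within $\eta$. Then $v=\hat x-x$ satisfies $|s\cdot v|\le2\eta$ for every listed $s$. Hence $\nu(v)\le4\eta$, and $\|v\|_1\le\sqrt{2m/t}\,\nu(v)\le6\eta\sqrt{m/t}$.
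\end{proof}

The second lemma turns expectation values into operators. Its parameter $\lambda$ trades accuracy against the number of states. The proof is in Appendix~\ref{app:probes}.

\begin{lemma}[Probe states for few-body observables]\label{lem:probes}
There is a constant $\lambda_0\ge2$ such that, for every $\lambda\ge\lambda_0$, one can find in expected polynomial time product states $|\psi_1\rangle,\dots,|\psi_M\rangle$, with $M=\cO(1+\log n/\log\lambda)$, that have the following property. From any $y\in\mathbb R^M$ one can compute in polynomial time a $k$-body operator $A$ such that every $k$-body operator $O$ satisfies
\begin{equation}\label{eq:decode}
\|A-O\|\le\frac{2\lambda}M\sum_{l=1}^M\big|y_l-\langle\psi_l|O|\psi_l\rangle\big| .
\end{equation}
\end{lemma}

The third is circuit sewing. We need it in terms of the total error, so we include the argument.

\begin{lemma}[Circuit sewing, cf.~\cite{HLB}]\label{lem:sew}
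Given $k$-body operators $A_{j,P}$, one can compute in polynomial time a constant-depth circuit on $2n$ qubits that implements a channel $\hat{\mathcal E}$ with
\[
\|\hat{\mathcal E}-\cU\|_\diamond\le(8k+4)\sum_{j,P}\|A_{j,P}-O_{j,P}\|.
\]
\end{lemma}
\begin{proof}
Add a second $n$-qubit register. Let $S_j$ swap the $j$th qubits of the two registers, and let $S=\prod_jS_j$. The reflections
\[
\Sigma_j=(U^\dagger\otimes I)S_j(U\otimes I)=\frac12\Big(I+\sum_PO_{j,P}\otimes P_j\Big)
\]
commute, and $S\prod_j\Sigma_j=U\otimes U^\dagger$. Apply Lemma~\ref{lem:prune} for each $P$, and set $\hat\Sigma_j=\sgn\frac12(I+\sum_P\hat O_{j,P}\otimes P_j)$. By \eqref{eq:sgn}, $\|\hat\Sigma_j-\Sigma_j\|\le\sum_P\|\hat O_{j,P}-O_{j,P}\|$.

The $\hat\Sigma_j$ form a $(3k+1)$-sparse family. Ordering them by a greedy colouring therefore makes $\hat V=S\prod_j\hat\Sigma_j$ a constant-depth circuit, with $\|\hat V-U\otimes U^\dagger\|\le\sum_j\|\hat\Sigma_j-\Sigma_j\|$. Let $\hat{\mathcal E}$ prepare the second register in $|0^n\rangle$, apply $\hat V$, and discard that register. Its error is at most $2\|\hat V-U\otimes U^\dagger\|$.
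\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm has parameters $\lambda\in[\lambda_0,\tau^{-1/4}]$ and $t\in[n]$, chosen at the end. Since $\tau\le c$, we may assume that $\tau$ is below any required constant. Take the probe states of Lemma~\ref{lem:probes}. We treat each $P$ separately, and write $O_j=O_{j,P}$ and $x_{l,j}=\langle\psi_l|O_j|\psi_l\rangle$.

\emph{Merging blocks.} Let $b=\lceil\tau^{-1/4}\rceil$. At level $r=0,1,\dots$, partition $[n]$ into consecutive blocks of length $b^r$, the last possibly shorter. We compute $k$-body estimates such that every block $B$ of the current level satisfies
\begin{equation}\label{eq:inv}
\sum_{j\in B}\|A_j-O_j\|^2\le(2C_0\lambda\tau)^2 .
\end{equation}
At level $0$, the query $(|\psi_l\rangle\langle\psi_l|,P_j)$ gives $x_{l,j}$ to within $\tau$, and \eqref{eq:decode} gives \eqref{eq:inv}.

A block $B$ of the next level is a union of at most $b$ current blocks. Its total squared error is therefore at most
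\[
b(2C_0\lambda\tau)^2\le8C_0^2\tau^{5/4}\le\tau .
\]
So Theorem~\ref{thm:sums} applies to $B$. For each $l$, use it in Lemma~\ref{lem:recon}(a) to get estimates with $\sum_{j\in B}(\hat x_{l,j}-x_{l,j})^2\le C_0^2\tau^2$. Then, for each $j\in B$, decode $(\hat x_{l,j})_{l\le M}$ into a new operator $A_j$. By \eqref{eq:decode} and Cauchy--Schwarz,
\[
\sum_{j\in B}\|A_j-O_j\|^2\le\frac{4\lambda^2}M\sum_l\sum_{j\in B}(\hat x_{l,j}-x_{l,j})^2\le(2C_0\lambda\tau)^2 .
\]
This restores \eqref{eq:inv} with the same constant. Each level costs $\cO(nMR)$ queries, and after $\cO(R)$ levels the only block is $[n]$. At that point $\sum_j\|A_j-O_j\|\le2C_0\lambda\tau\sqrt n$.

\emph{The last round.} If $t>1$, we do one more round with $B=[n]$, which satisfies \eqref{eq:rough}. This time we use Lemma~\ref{lem:recon}(b), with one random list for all $l$ and $P$. This is the only step that can fail. Except with probability $2^{-n}$, it gives $\sum_j|\hat x_{l,j}-x_{l,j}|\le6C_0\tau\sqrt{n/t}$ for all $l$. Decoding gives
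\[
\sum_j\|A_j-O_j\|\le12C_0\lambda\tau\sqrt{n/t}.
\]
For every $t$, Lemma~\ref{lem:sew} now yields a hypothesis and a total query count $q$ with
\begin{equation}\label{eq:master}
\|\hat{\mathcal E}-\cU\|_\diamond\le C_1\lambda\tau\sqrt{n/t}=\frac{C_1\lambda\kappa}{\sqrt t}\,\epsilon,\qquad q\le2^{\cO(t)}\,nMR^2,
\end{equation}
for a constant $C_1\ge1$. We require $c\le1/(C_1\lambda_0)$.

\emph{Parameters for $\kappa\le1/(C_1\lambda_0)$.} Take $t=1$ and $\lambda=\min\{1/(C_1\kappa),\tau^{-1/4}\}$. Here $\tau\le n^{-1/2}$, so $R\le3$. If $\lambda=\tau^{-1/4}$, then $\lambda\ge n^{1/8}$ and $M=\cO(1)$. Otherwise $\log\lambda=\Omega(\log(2+1/\kappa))$. In either case \eqref{eq:master} gives error at most $\epsilon$ and the count \eqref{eq:main}.

\emph{Parameters for $\kappa>1/(C_1\lambda_0)$.} Take $\lambda=\lambda_0$ and $t=\lceil(C_1\lambda_0\kappa)^2\rceil$. Then $t\le n$ because $\kappa\le c\sqrt n$, and the error is at most $\epsilon$. From $\tau\le\sqrt{t/n}$ we get $\log n\le\log t+2\log(1/\tau)$, so $R\le3+\log t$. Thus $q\le2^{\cO(t)}n\log n$. This is \eqref{eq:main}, since now $\log(2+1/\kappa)=\Theta(1)$.

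All subroutines run in expected time polynomial in $n$, $2^t$ and $\log(1/\tau)$.
\end{proof}

\section{Lower bounds for shallow circuits}
\label{sec:lower}
Throughout this section, $n$ is even and sufficiently large, and $0<\tau\le\epsilon\le1/2$. A \emph{learner} makes at most $q$ adaptive queries of tolerance $\tau$ and learns to error $\epsilon$ with probability at least $2/3$.

\begin{theorem}[The cost of large tolerance]\label{thm:exp}
Every learner for $\mathcal C_{n,1}$ has
\[
q\ge\tfrac1{20}\exp\big(n\tau^2/(8\epsilon^2)\big).
\]
If all its inputs are mixtures of product states, then
\[
q\ge\tfrac1{20}\exp\big(n^2\tau^2/(8\epsilon^2)\big).
\]
For every $d\ge1$, both bounds also hold for learners that need only succeed on average over $U\sim\mathsf{RQC}(n,d)$.
\end{theorem}
\begin{proof}
Let $\alpha=\epsilon/n$. For $g\in\mathbb R^n$, put $Z_g=\sum_jg_jZ_j$ and $D_g=e^{i\alpha Z_g}$. The target is $U=VD_g$ with $g$ standard Gaussian. For the worst-case claims take $V=I$. For the average-case claims take an independent $V\sim\mathsf{RQC}(n,d)$. Haar invariance of the first layer then gives $U\sim\mathsf{RQC}(n,d)$. Fix $V$ and the learner's coins.

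For a query $(\rho,O)$, let $f(g)=\Tr(OV\rho_gV^\dagger)$, where $\rho_g=D_g\rho D_g^\dagger$. If $\rho$ is pure, the derivative along a unit vector $v$ satisfies
\[
|\partial_vf|\le\alpha\|[Z_v,\rho_g]\|_1=2\alpha\sqrt{\mathrm{Var}_{\rho_g}(Z_v)} .
\]
The variance is at most $\|v\|_1^2\le n$ in general, and at most $\|v\|_2^2=1$ for a product state. By convexity, $f$ is $L$-Lipschitz with $L=2\alpha\sqrt n$ for all inputs, and with $L=2\alpha$ for mixtures of product states. Gaussian concentration~\cite{BLM} gives
\[
\Pr[|f(g)-\mathbf Ef|>\tau]\le2e^{-\tau^2/(2L^2)} .
\]

Let the oracle answer $\mathbf Ef$ when this is valid, and $f(g)$ otherwise. Consider the run in which every answer is $\mathbf Ef$. Its queries and its hypothesis $\hat{\mathcal E}_0$ do not depend on $g$. The actual run differs from it with probability at most $2qe^{-\tau^2/(2L^2)}$.

Since $\mathbf E|g_j|=\sqrt{2/\pi}$, we have $0.6n\le\|g\|_1\le n$ with probability at least $14/15$. For such $g$, \eqref{eq:far} shows that the channels of $VD_g$ and $VD_{-g}$ are at distance at least $2\sin(2\alpha\|g\|_1)\ge2\sin(1.2\epsilon)>2\epsilon$. So $\hat{\mathcal E}_0$ is correct for at most one of them. By the symmetry of $g$, the success probability is at most
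\[
\tfrac12+\tfrac1{15}+2qe^{-\tau^2/(2L^2)} .
\]
Averaging over $V$ and the coins gives $q\ge\frac1{20}e^{\tau^2/(2L^2)}$.
\end{proof}

For $\kappa=\cO(1)$ this bound is trivial. In that range, the cost comes from the information needed to locate the gates.

\begin{theorem}[The cost of unknown architecture]\label{thm:arch}
Every learner for $\mathcal C_{n,1}$ satisfies
\begin{enumerate}
\item[(a)] $q=\Omega\big(n\log(n/\epsilon)/\log(1/\tau)\big)$;
\item[(b)] $q=\Omega(\kappa^2n\log n)$, provided that $\tau\ge160\epsilon/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply $\bigotimes_je^{i\theta_jZ}$ with each $\theta_j\in2\epsilon\mathbb Z\cap[0,\pi/2]$, and then swap the qubits along a perfect matching. This gives at least $(n-1)!!\,(\pi/(4\epsilon))^n=(n/\epsilon)^{\Omega(n)}$ circuits of depth one. Two with different matchings send some basis state to orthogonal states. Two with the same matching are at distance at least $2\sin2\epsilon>2\epsilon$, by \eqref{eq:far}. So a hypothesis is correct for at most one of the circuits.

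An oracle that rounds to the nearest multiple of $2\tau$ has at most $2/\tau$ possible answers. For fixed coins, the learner therefore succeeds on at most $(2/\tau)^q$ of the circuits. This proves (a).

(b) Let $m=\lfloor n/4\rfloor$, $u=\lceil m/8\rceil\ge n/40$ and $\alpha=\epsilon/u$. For a uniformly random injection $\sigma:[m]\to[n]\setminus[m]$, take the target
\[
U_\sigma=\prod_{j\le m}e^{i\alpha Z_jZ_{\sigma(j)}}\in\mathcal C_{n,1}.
\]

We first show that the learner must find most values of $\sigma$. Suppose $\sigma$ and $\sigma'$ differ in at least $m/4$ places. The eigenphases of $U_{\sigma'}^\dagger U_\sigma$ are $\alpha\sum_{j\le m}z_j(z_{\sigma(j)}-z_{\sigma'(j)})$ for $z\in\{\pm1\}^n$. By averaging, some choice of $z_{m+1},\dots,z_n$ makes at least $u$ of the brackets nonzero. Varying $z_j$ on $u$ such indices gives two eigenphases that differ by $4\alpha u=4\epsilon$. By \eqref{eq:far}, the two channels are more than $2\epsilon$ apart.

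Let $\hat\sigma$ be the injection whose channel is closest to the hypothesis. Whenever the learner succeeds, $\hat\sigma$ agrees with $\sigma$ in at least $3m/4$ places. Hence $\Pr[\hat\sigma(j)=\sigma(j)]\ge1/2$ for some $j$. Fix the other values of $\sigma$ so that this still holds conditionally. Now $\sigma(j)$ is uniform on at least $n/2$ values $w$. Let $\mathsf P_w$ be the law of the coins and the transcript when $\sigma(j)=w$. Fano's inequality gives, for any law $\mathsf Q$,
\begin{equation}\label{eq:fano}
\max_w\mathrm{KL}(\mathsf P_w\|\mathsf Q)\ge\tfrac12\log(n/2)-\log2 .
\end{equation}

We apply this to the oracle that adds independent noise $\tau\xi$ to each true value. Here $\xi$ has density $p=h^2$, where $h(x)=\cos(\pi x/2)$ on $[-1,1]$ and $h=0$ elsewhere. These answers are valid. Put $\Delta=2\alpha/\tau\le1/2$. To define $\mathsf Q$, run the learner on the circuit with gate $j$ deleted, and draw $\xi$ from
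\[
\tilde p=(1-\Delta^2)\,p+\tfrac14\Delta^2\,\mathbf 1_{[-2,2]} .
\]
This run serves only for comparison, so its answers need not be valid.

Deleting the gate changes any expectation value by at most $2\alpha=\Delta\tau$. Since $h$ is Lipschitz, for $|a|\le\Delta$ and $|x|\le2$ we have
\[
|p(x-a)-\tilde p(x)|=\cO(\Delta h(x)+\Delta^2),\qquad\tilde p(x)\ge\tfrac14(h(x)^2+\Delta^2).
\]
Therefore
\[
\mathrm{KL}\big(p(\cdot-a)\,\|\,\tilde p\big)\le\int_{-2}^2\frac{(p(x-a)-\tilde p(x))^2}{\tilde p(x)}\,dx=\cO(\Delta^2).
\]
The chain rule gives $\mathrm{KL}(\mathsf P_w\|\mathsf Q)=\cO(q\Delta^2)$ for all $w$. With \eqref{eq:fano}, we get $q=\Omega(\Delta^{-2}\log n)=\Omega(\kappa^2n\log n)$.
\end{proof}

\begin{corollary}[Optimal query complexity]\label{cor}
Fix $d\ge1$ and $a,\gamma>0$. The least number of queries made by a learner for $\Cnd$ is
\[
\begin{cases}
\Theta(n)&\text{if }(\epsilon/n)^a\le\tau\le\epsilon/n^{1/2+\gamma},\\
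\Theta(n\log n)&\text{if }\tau=\Theta(\epsilon/\sqrt n),\\
\exp(\Theta(n\tau^2/\epsilon^2))&\text{if }\epsilon\sqrt{\log n/n}\le\tau\le c\epsilon .
\end{cases}
\]
Polynomially many queries suffice if and only if $\tau=\cO(\epsilon\sqrt{\log n/n})$, and then polynomial time suffices too.
\end{corollary}
\begin{proof}
The upper bounds are instances of Theorem~\ref{thm:main}. The lower bounds are, in order, Theorem~\ref{thm:arch}(a), Theorem~\ref{thm:arch}(b) and Theorem~\ref{thm:exp}. The last claim follows from Theorems~\ref{thm:main} and~\ref{thm:exp}.
\end{proof}

\section{Outlook}
\label{sec:outlook}
Corollary~\ref{cor} answers the optimality question of~\cite{WD} and locates the tolerance at which efficient learning ends. Two transition windows remain. For $n^{-o(1)}\le\kappa\ll1$, our bounds differ by at most a factor $\cO(\log n)$. For $1\ll\kappa\ll\sqrt{\log n}$, they differ by a factor $n^{o(1)}$.

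We have treated the depth as a constant, and our constants grow rapidly with it, particularly in Lemma~\ref{lem:probes}. The right joint dependence on depth and tolerance is open. Our bounds count expectation values, and we make no claim about the number of shots needed to estimate them.

Theorem~\ref{thm:exp} shows that entangled inputs are necessary at the optimal tolerance. We do not know whether adaptivity is. In its polynomial-time range, our learner uses only a constant number of adaptive rounds, and it would be interesting to know whether one round is enough.

\appendix
\section{Pruning estimates to a sparse family}
\label{app:prune}
\begin{proof}[Proof of Lemma~\ref{lem:prune}]
For a qubit $v$, let $T_v(A)=\frac14\sum_{Q\in\{I,X,Y,Z\}}Q_vAQ_v$. These maps commute and do not increase the operator norm. The map $T_v$ removes $v$ from the support of an operator, and fixes operators that do not act on $v$. Put $e_j=\|A_j-O_j\|$ and $a_{jv}=\|A_j-T_v(A_j)\|$.

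For each $v$, let $I_v\subseteq B$ consist of the $\min\{k,|B|\}$ indices with the largest $a_{jv}$. Obtain $A_j'$ from $A_j$ by applying $T_v$ for every $v\in\supp A_j$ with $j\notin I_v$. The family $(A_j')$ is $k$-sparse, and
\[
\|A_j'-A_j\|\le\sum_{v:\,j\notin I_v}a_{jv},
\]
where at most $k$ terms are nonzero.

Compare $I_v$ with $I_v^*=\{j:v\in\supp O_j\}$, which has at most $k$ elements. By the choice of $I_v$, we have $\sum_{j\notin I_v}a_{jv}^p\le\sum_{j\notin I_v^*}a_{jv}^p$. If $j\notin I_v^*$, then $T_v(O_j)=O_j$, so $a_{jv}\le2e_j$. Also, $a_{jv}=0$ unless $v\in\supp A_j$. Consequently,
\[
\sum_j\|A_j'-A_j\|^p\le k^{p-1}\sum_v\sum_{j\notin I_v^*}a_{jv}^p\le(2k)^p\sum_je_j^p .
\]
Set $\hat O_j=\sgn A_j'$, which does not enlarge supports. The triangle inequality in $\ell_p$ and \eqref{eq:sgn} give the factor $2(2k+1)$.
\end{proof}

\section{Constructing the probe states}
\label{app:probes}
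\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Let $r=\min\{2k,n\}$. We find states such that every $r$-body operator $D$ satisfies
\begin{equation}\label{eq:norming}
\|D\|\le\frac\lambda M\sum_l|\langle\psi_l|D|\psi_l\rangle| .
\end{equation}
This suffices. Let $A$ minimize $\sum_l|y_l-\langle\psi_l|A|\psi_l\rangle|$ over $k$-body operators, which takes one linear program for each of at most $n^k$ supports. Then \eqref{eq:decode} follows from \eqref{eq:norming} for $D=A-O$, the triangle inequality and the minimality of $A$.

Let $J=4^r$ and $N=rJ$, and define $u$ by $\lambda=2J^{J+1}u^{-N}$. If $\lambda_0$ is large enough, then $u\le(8N)^{-2}$ and $\log(1/u)=\Omega(\log\lambda)$. A \emph{batch} consists of $J$ independent products of Haar-random qubit states. For a set $T$ of $r$ qubits, let $\Gamma_T$ be the $J\times J$ matrix of expectation values of the Pauli strings on $T$ in these states.

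The determinant of $\Gamma_T$ is a polynomial with integer coefficients in the coordinates of $N$ independent uniform Bloch vectors, and it is affine in each vector. It is nonzero, because product states span the Hermitian operators on $T$. We claim that
\begin{equation}\label{eq:det}
\Pr[|\det\Gamma_T|<u^N]\le2Nu .
\end{equation}
To see this, consider an affine function $a+w\cdot x$ of a uniform unit vector $x\in\mathbb R^3$, with some coefficient of modulus at least $1$. If $\|w\|_2\ge1/2$, then $w\cdot x$ is uniform on an interval of length at least $1$, so $\Pr[|a+w\cdot x|<u]\le2u$. Otherwise $|a|\ge1$, and the function always has modulus above $1/2$. Now substitute the $N$ Bloch vectors one at a time. At each step, except with probability $2u$, the largest modulus of a coefficient is at least $u$ times its previous value. This proves \eqref{eq:det}.

Call a batch \emph{good for $T$} if $|\det\Gamma_T|\ge u^N$. Since $\|\Gamma_T\|\le J$, the least singular value of $\Gamma_T$ is then at least $u^NJ^{1-J}$. If $D$ is supported on $T$ and has Pauli coefficient vector $\beta$, then $\|D\|\le J\|\beta\|_2$. Hence a good batch satisfies
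\begin{equation}\label{eq:good}
\sum_{l\in\text{batch}}|\langle\psi_l|D|\psi_l\rangle|\ge\|\Gamma_T\beta\|_2\ge u^NJ^{-J}\|D\| .
\end{equation}

Draw $m=\lceil4\log(2n^r)/\log(1/u)\rceil$ batches, so that $M=mJ=\cO(1+\log n/\log\lambda)$. For a fixed $T$, the probability that at least half of them are not good is at most
\[
2^m(2Nu)^{m/2}=(8Nu)^{m/2}\le u^{m/4}\le\frac1{2n^r}.
\]
So, with probability at least $1/2$, every $T$ has at least $m/2$ good batches. This can be checked in polynomial time, and we redraw until it holds. Summing \eqref{eq:good} over the good batches and dividing by $M$ gives \eqref{eq:norming}.
\end{proof}

\end{document}
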